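\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\Cb}{\mathbf{C}_b}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\alive}{\mathbb{I}_{\Delta^c}}
\newcommand{\Mp}{\boldsymbol{\mathcal{M}}^+}
\newcommand{\cO}{\boldsymbol{\mathcal{O}}}
\newcommand{\cS}{\boldsymbol{\mathcal{S}}}
\newcommand{\cD}{\boldsymbol{\mathcal{D}}}
\newcommand{\fM}{\boldsymbol{\mathfrak{M}}}
\newcommand{\fP}{\boldsymbol{\mathfrak{P}}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
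\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Necessary and sufficient conditions for weak compactness of the\\ occupation measures of an absorbing Markov decision process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov decision processes on Borel spaces which, from a given initial distribution and under every policy, are absorbed by a Borel set in finite expected time. Under the standard weak continuity-compactness conditions, and with no hypothesis on the absorbing set or its boundary, we prove that three statements are equivalent: the set of occupation measures is weakly compact; the occupation measure depends continuously on the strategic measure; the model is uniformly absorbing and the absorbing set is quasi-isolated. The last property means that, with arbitrarily high probability and uniformly over policies, the states visited before absorption and the state at absorption lie in two disjoint closed sets. We also characterize weak compactness when only the weak continuity of the transition kernel is assumed. Finally, with no continuity or compactness assumption, we show that the set of occupation measures is weakly compact if and only if every bounded continuous cost function admits an optimal policy.
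\end{abstract}
{\small
\par\noindent\textbf{Keywords:} absorbing Markov decision processes; occupation measures; weak compactness; uniform absorption; existence of optimal policies
\par\noindent\textbf{AMS 2020 Subject Classification:} 90C40, 60B10}

\section{Introduction}

This paper deals with discrete-time Markov decision processes (MDPs) on Borel state and action spaces $\bX$ and $\bA$ in which every policy drives the state into an absorbing set $\Delta$ in finite expected time. The total expected cost of a policy is the integral of the cost function with respect to its \emph{occupation measure}, which records the state-action pairs used before absorption. The convex analytic approach obtains optimal policies from the compactness of the set of these measures, so one would like to know exactly when this set is compact.

For the weak ($w$) topology, the question has been studied through the relations between three properties:
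\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the set of occupation measures is $w$-compact;
\item the projection taking the strategic measure of a policy to its occupation measure is continuous;
\item the MDP is uniformly absorbing, in the sense of Feinberg and Piunovskiy \cite{FP}.
\end{enumerate}
The usual frameworks are Sch\"al's weak (W) and strong (S) continuity-compactness conditions \cite{Schal}. For an isolated absorbing state, and under either of them, Piunovskiy and Zhang \cite{PZ} proved that (ii) and (iii) are equivalent and that (i) may fail. Dufour and Prieto-Rumeau \cite{DP-ESAIM} showed that, under (S), property (iii) is equivalent to compactness in the weak-strong topology.

The work closest to ours is the note \cite{DP-note} of Dufour and Prieto-Rumeau, in which $\Delta$ need not be isolated. Under (S), they prove that (i)--(iii) are equivalent. Under (W), their results depend on two hypotheses at the boundary $\partial\Delta$. If the transition kernel is strongly continuous on subsets of $\partial\Delta$, which is their Condition (SCB), then (ii)$\Rightarrow$(iii)$\Rightarrow$(i). If neither the initial distribution nor the kernel charges $\partial\Delta\setminus\Delta$, then (ii)$\Leftrightarrow$(i)$\Rightarrow$(iii). Both hypotheses together give the full equivalence \cite[Corollary 3.7]{DP-note}, and an example shows that (iii) does not imply (i) in general. Zhang and Zheng \cite{ZZ}, who work with an isolated absorbing state, give further results and counterexamples. They also mention a form of the equivalence, due to Dufour and Prieto-Rumeau, under one sufficient condition covering both (W) and (S). We have not had access to that formulation or to the journal article \cite{DP-SICON}, and our numbered references are to the February 2024 text of \cite{DP-note}.

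We remove both boundary hypotheses and identify the exact condition that they stand for. We call $\Delta$ \emph{quasi-isolated} if, for each $\epsilon>0$, there are disjoint closed sets $F$ and $G$ such that, under every policy and with probability at least $1-\epsilon$, the process stays in $F$ before absorption and is absorbed at a point of $G$. Our main result, Theorem \ref{th-main}, says that under (W), and for an arbitrary Borel absorbing set,
\[
\text{(i)}\quad\Longleftrightarrow\quad\text{(ii)}\quad\Longleftrightarrow\quad\text{(iii) holds and $\Delta$ is quasi-isolated.}
\]
As a consequence, (SCB) alone makes (i)--(iii) equivalent under (W).

Three further theorems go beyond (W) and (S). If the set of strategic measures is $w$-compact, any two of (i), (iii) and quasi-isolation imply the third (Theorem \ref{th-two}). If the kernel is weakly continuous, with no compactness or semicontinuity of the action sets, then (i) still implies (ii), (iii) and quasi-isolation, and we again obtain a necessary and sufficient condition for (i) (Theorem \ref{th-feller}). Lastly, in every absorbing Borel MDP, (i) holds if and only if each bounded continuous cost function has an optimal policy (Theorem \ref{th-james}).

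The proofs that quasi-isolation is sufficient follow the pattern of \cite{DP-note,PZ}. The main contribution lies in the converse statements, for which we combine several known ideas. The singularity of invariant measures with respect to occupation measures comes from \cite{DP-ESAIM}, and we produce invariant measures in the manner of Krylov and Bogolyubov. Quasi-isolation is modeled on quasi-continuity with respect to a family of measures, as in \cite{DHP}. Theorem \ref{th-james} is an analogue of James' theorem \cite{James} and uses Simons' inequality \cite{Simons}. The link between attainment of suprema and monotone continuity is known from the theory of monetary utility functions \cite{Delbaen,JST}; the step specific to MDPs is to show that attainment also forces the set to be closed.

Section \ref{sec-prelim} describes the model and collects known facts. Quasi-isolated sets are introduced in Section \ref{sec-qi}. Section \ref{sec-weak} treats weakly continuous models and contains the examples, and Section \ref{sec-general} treats models with no continuity properties.

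\paragraph{Notation and terminology.}
We put $\NN=\{0,1,\ldots\}$. A Borel space is a Borel subset of a Polish space, with the relative topology. For a Borel space $\bY$, let $\Cb(\bY)$ be the set of bounded continuous real functions and $\Mp(\bY)$ the set of finite nonnegative Borel measures. We write $\|f\|$ for the supremum norm, $\mu(f)$ for $\int f\,\mathrm{d}\mu$, $\ind_B$ for the indicator of $B$, and $\mu\mathbb{I}_B$ for the measure $\mu(\cdot\cap B)$. The $w$-topology on $\Mp(\bY)$ is generated by the maps $\mu\mapsto\mu(f)$ with $f\in\Cb(\bY)$. It is metrizable, it is the only topology on measures that we use, and its convergence is written $\wto$. A set of measures is bounded when their total masses are bounded. The marginal on $\bX$ of $\mu\in\Mp(\bX\times\bA)$ is $\mu^{\bX}$. For a measure $\theta$ and a kernel $R$, we use the customary notation $\theta R$, $\theta\otimes R$ and $Rf$.

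\section{Definitions and preliminary results}\label{sec-prelim}

\paragraph{The control model.}
A control model is a tuple $\fM=(\bX,\bA,\{\bA(x)\}_{x\in\bX},Q,\eta)$. Here $\bX$ and $\bA$ are Borel spaces, and $\bK=\{(x,a):a\in\bA(x)\}$ is a Borel subset of $\bX\times\bA$ containing the graph of a measurable map from $\bX$ to $\bA$. The transition law $Q$ is a stochastic kernel on $\bX$ given $\bK$, and $\eta$ is the initial distribution.

A policy $\pi=\{\pi_t\}_{t\in\NN}$ is a sequence of stochastic kernels $\pi_t(\mathrm{d}a|x_0,a_0,\ldots,x_t)$ concentrated on $\bA(x_t)$. We write $\bPi$ for the set of policies and $\bM$ for the set of stationary ones, that is, of stochastic kernels $\sigma(\mathrm{d}a|x)$ concentrated on $\bA(x)$. For $\sigma\in\bM$, put $Q_\sigma(\cdot|x)=\int Q(\cdot|x,a)\sigma(\mathrm{d}a|x)$. The strategic measure $\PP_\pi$ is the law on $(\bX\times\bA)^\NN$ of the state-action process $\{(X_t,A_t)\}$ under $\pi$. The set $\cS=\{\PP_\pi:\pi\in\bPi\}$ is convex \cite[Sections 3.5 and 5.5]{DY}.

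\paragraph{Absorbing control models.}
Let $\Delta\subseteq\bX$ be a nonempty Borel set and $T=\inf\{t\in\NN:X_t\in\Delta\}$.

\begin{definition}
The model $\fM$ is absorbing to $\Delta$ if $Q(\Delta|x,a)=1$ for all $(x,a)\in\bK$ with $x\in\Delta$, and $\EE_\pi[T]<\infty$ for all $\pi\in\bPi$. It is uniformly absorbing if, moreover,
\[
r_k=\sup_{\pi\in\bPi}\sum_{t>k}\PP_\pi\{T>t\}\longrightarrow0\quad\text{as }k\to\infty .
\]
\end{definition}

\emph{From now on, $\fM$ is always assumed to be absorbing to $\Delta$.} In particular, the events $\{T>t\}$ and $\{X_t\notin\Delta\}$ agree almost surely under every policy.

\paragraph{Occupation measures.}
For $\pi\in\bPi$ and $t\in\NN$ define
\[
m_t^\pi=\PP_\pi\{(X_t,A_t)\in\cdot\,,\,T>t\},\qquad
\lambda_t^\pi=\PP_\pi\{X_t\in\cdot\,,\,T\ge t\},\qquad
\rho_\pi=\PP_\pi\{X_T\in\cdot\}.
\]
The occupation measure of $\pi$ is $\mu_\pi=\sum_{t\in\NN}m_t^\pi$, whose total mass is $\EE_\pi[T]$. We put $\cO=\{\mu_\pi:\pi\in\bPi\}\subseteq\Mp(\bX\times\bA)$, and we define the projection $\fP:\cS\to\cO$ by $\fP(\PP_\pi)=\mu_\pi$. Directly from the definitions,
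\begin{equation}\label{eq-lambda}
\lambda_0^\pi=\eta,\qquad \lambda_{t+1}^\pi=m_t^\pi Q,\qquad
\lambda_t^\pi=(m_t^\pi)^{\bX}+\PP_\pi\{X_T\in\cdot\,,\,T=t\},
\end{equation}
and summation over $t$ gives
\begin{equation}\label{eq-balance}
\mu_\pi^{\bX}+\rho_\pi=\eta+\mu_\pi Q .
\end{equation}
Restricting these identities to $\Delta^c$, we see that $\{m_t^\pi\}$ solves
\begin{equation}\label{eq-flow}
m_t(\bK^c)=0,\qquad m_0^{\bX}=\eta\alive,\qquad m_{t+1}^{\bX}=m_tQ\alive ,
\end{equation}
and that $\mu_\pi$ solves the \emph{characteristic equations}
\begin{equation}\label{eq-char}
\mu(\bK^c)=0,\qquad \mu^{\bX}=(\eta+\mu Q)\alive .
\end{equation}
We will also use the bound
\begin{equation}\label{eq-tail}
\Big|\mu_\pi(f)-\sum_{t\le k}m_t^\pi(f)\Big|\le r_k\|f\|\qquad\text{for }f\in\Cb(\bX\times\bA).
\end{equation}

Any $\mu\in\Mp(\bX\times\bA)$ with $\mu(\bK^c)=0$ can be written $\mu^{\bX}\otimes\sigma$ with $\sigma\in\bM$. Indeed, it suffices to take any disintegration and to replace it by a measurable selector on the $\mu^{\bX}$-null Borel set where $\sigma(\bA(x)|x)<1$. The next lemma is standard.

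\begin{lemma}\label{lem-flow}
For every finite or infinite sequence $m_0,m_1,\ldots$ satisfying \eqref{eq-flow}, there is a policy $\pi$ with $m_t^\pi=m_t$ for all its terms. The set $\cO$ is convex, and $\mathbf{c}=\sup_{\pi}\EE_\pi[T]$ is finite.
\end{lemma}
\begin{proof}
Write $m_t=m_t^{\bX}\otimes\sigma_t$ and let $\pi$ use $\sigma_t$ at time $t$. Then $m^\pi_t=m_t$ by induction. Countable convex combinations of solutions of \eqref{eq-flow} are solutions, so $\cO$ is stable under countable convex combinations. If there were $\mu_n\in\cO$ of mass at least $2^n$ for every $n\ge1$, then $\sum_{n\ge1}2^{-n}\mu_n$ would be an occupation measure of infinite mass.
\end{proof}

\paragraph{Invariant measures.}
A measure $\nu\in\Mp(\bX\times\bA)$ is \emph{invariant} if $\nu(\bK^c)=0$ and $\nu^{\bX}=\nu Q\alive$. A Borel set $N\subseteq\bX$ is \emph{negligible} if $\mu^{\bX}(N)=0$ for all $\mu\in\cO$. For instance, $\Delta$ is negligible. The following facts are essentially in \cite[Section 3]{DP-ESAIM} and \cite[Lemma 2.5]{DP-note}. We give the proofs because our action sets need not be closed.

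\begin{lemma}\label{lem-inv}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\nu$ is invariant, then $\nu^{\bX}$ is concentrated on a negligible set.
\item If $\mu\in\Mp(\bX\times\bA)$ solves \eqref{eq-char} and $\mu^{\bX}$ vanishes on every negligible set, then $\mu\in\cO$.
\item If $\mu,\mu'\in\cO$ and $\mu\le\mu'$, then $\mu=\mu'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a). Write $\nu=\nu^{\bX}\otimes\sigma$ and $R=Q_\sigma\alive$. Since $\nu^{\bX}=\nu^{\bX}R^k$ and $R^k(\bX|x)\le1$, the measure $\nu^{\bX}$ is concentrated on
\[
N=\{x\in\Delta^c:R^k(\bX|x)=1\text{ for all }k\ge1\}.
\]
Suppose that $\PP_\pi\{X_t\in N\}>0$ for some $\pi$ and $t$. Under the policy that uses $\pi$ before time $t$ and $\sigma$ from time $t$ on, we have $T=\infty$ with positive probability. This is impossible, so $N$ is negligible.

(b). Write $\mu=\mu^{\bX}\otimes\sigma$ and $R=Q_\sigma\alive$. Iterating $\mu^{\bX}=\eta\alive+\mu^{\bX}R$ gives $\mu^{\bX}\ge\sum_{k\ge0}\eta\alive R^k=\mu_\sigma^{\bX}$, and hence $\mu\ge\mu_\sigma$. Both measures solve \eqref{eq-char}, so $\mu-\mu_\sigma$ is invariant. It is dominated by $\mu$, and therefore it is zero by (a).

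(c). The measure $\mu'-\mu$ is invariant and dominated by $\mu'$, so it is zero by (a).
\end{proof}

\paragraph{Weak convergence.}
We recall some classical facts; see \cite{Bogachev}, in particular Theorem 4.5.10. Item (a) follows from the theorems of Dini, Banach--Alaoglu and Daniell--Stone, and (b) is a consequence of (a). Item (c) follows from the regularity of Borel measures, and (d) from the portmanteau theorem.

\begin{lemma}\label{lem-weak}
Let $\bY$ be a Borel space.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A bounded set $\cD\subseteq\Mp(\bY)$ is relatively $w$-compact if and only if $\sup_{\mu\in\cD}\mu(f_n)\to0$ whenever $f_n\in\Cb(\bY)$ and $f_n\downarrow0$ pointwise.
\item If $\cD$ is relatively $w$-compact, so is $\{\nu\in\Mp(\bY):\nu\le\mu\text{ for some }\mu\in\cD\}$.
\item If $\nu_n\le\mu_n$, $\nu_n\wto\nu$ and $\mu_n\wto\mu$, then $\nu\le\mu$.
\item If $\mu_n$ and $\mu$ are all concentrated on a Borel set $E\subseteq\bY$, then $\mu_n\wto\mu$ in $\Mp(\bY)$ if and only if $\mu_n\wto\mu$ in $\Mp(E)$.
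\end{enumerate}
\end{lemma}

\paragraph{Continuity conditions.}
The \textbf{Conditions (W)} are:
\begin{itemize}[leftmargin=3.2em,itemsep=0pt]
\item[$(\mathrm{W}_1)$] $x\mapsto\bA(x)$ is weakly measurable and upper semicontinuous, with compact values;
\item[$(\mathrm{W}_2)$] $Qf$ is continuous on $\bK$ for each $f\in\Cb(\bX)$.
\end{itemize}
The \textbf{Conditions (S)} are:
\begin{itemize}[leftmargin=3.2em,itemsep=0pt]
\item[$(\mathrm{S}_1)$] $x\mapsto\bA(x)$ is weakly measurable, with compact values;
\item[$(\mathrm{S}_2)$] $Q(B|x,\cdot)$ is continuous on $\bA(x)$ for each $x\in\bX$ and each Borel set $B\subseteq\bX$.
\end{itemize}
They are assumed only where we say so. By Lemma \ref{lem-weak}(d), Condition $(\mathrm{W}_2)$ yields
\begin{equation}\label{eq-feller}
\mu_n\wto\mu\ \text{ and }\ \mu_n(\bK^c)=\mu(\bK^c)=0\quad\Longrightarrow\quad\mu_nQ\wto\mu Q ,
\end{equation}
whether or not $\bK$ is closed. The next result is due to Sch\"al \cite{Schal}, Nowak \cite{Nowak} and Balder \cite{Balder}; see also \cite[Lemma 2.6]{DP-note}.

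\begin{lemma}\label{lem-schal}
Under (W) or (S), the set $\cS$ is $w$-compact. Under (S), the map $\PP_\pi\mapsto\EE_\pi[f(X_t)]$ is continuous on $\cS$ for every $t\in\NN$ and every bounded measurable $f:\bX\to\RR$.
\end{lemma}

\section{Quasi-isolated absorbing sets}\label{sec-qi}

We now introduce the property that will replace the boundary conditions.

\begin{definition}\label{def-qi}
The set $\Delta$ is quasi-isolated if, for every $\epsilon>0$, there exist disjoint closed sets $F,G\subseteq\bX$ such that
\begin{equation}\label{eq-qi}
\PP_\pi\{X_t\in F\text{ for all }t<T,\text{ and }X_T\in G\}\ge1-\epsilon\qquad\text{for every }\pi\in\bPi .
\end{equation}
\end{definition}

If $\Delta$ is both open and closed, we can take $F=\Delta^c$ and $G=\Delta$. In general we do not require $F\subseteq\Delta^c$ or $G\subseteq\Delta$. The property depends on the dynamics and not only on the pair $(\bX,\Delta)$, as Example \ref{ex-twin} will show. Its use is that killing the process on $\Delta$ commutes with weak limits.

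\begin{lemma}\label{lem-limits}
Suppose that $\Delta$ is quasi-isolated. Let $t\in\NN$, and let $\pi_n$ and $\pi$ be policies.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\PP_{\pi_n}\wto\PP_\pi$, then $m_t^{\pi_n}\wto m_t^\pi$.
\item If $\lambda_t^{\pi_n}\wto\lambda_t^\pi$, then $(m_t^{\pi_n})^{\bX}\wto(m_t^\pi)^{\bX}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\epsilon>0$, take $F$ and $G$ as in \eqref{eq-qi}, and a continuous $u:\bX\to[0,1]$ equal to $1$ on $F$ and to $0$ on $G$. On the event in \eqref{eq-qi},
\[
\ind_{\{T>t\}}=\prod_{s=0}^tu(X_s)=\ind_{\{T\ge t\}}u(X_t).
\]
Hence, for every policy $\gamma$, every $f\in\Cb(\bX\times\bA)$ and every $h\in\Cb(\bX)$,
\[
\Big|m_t^\gamma(f)-\EE_\gamma\Big[f(X_t,A_t)\prod_{s=0}^tu(X_s)\Big]\Big|\le\epsilon\|f\|
\quad\text{and}\quad
\big|(m_t^\gamma)^{\bX}(h)-\lambda_t^\gamma(hu)\big|\le\epsilon\|h\|.
\]
The expression in square brackets is a bounded continuous function of the trajectory. In case (a), it follows that $\limsup_n|m_t^{\pi_n}(f)-m_t^\pi(f)|\le2\epsilon\|f\|$, and $\epsilon$ is arbitrary. Case (b) follows in the same way from the second inequality, since $hu\in\Cb(\bX)$.
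\end{proof}

To establish quasi-isolation we need closed sets that work for all policies at once. They are provided by the following minimax argument.

\begin{lemma}\label{lem-sep}
Let $\cD$ be a nonempty compact convex subset of $\Mp(\bX)\times\Mp(\bX)$ such that $\alpha(\Delta)=\beta(\Delta^c)=0$ for all $(\alpha,\beta)\in\cD$. For every $\epsilon>0$, there are disjoint closed sets $F,G\subseteq\bX$ such that
\[
\alpha(F^c)+\beta(G^c)\le\epsilon\qquad\text{for all }(\alpha,\beta)\in\cD .
\]
\end{lemma}
\begin{proof}
For a continuous $g:\bX\to[0,1]$, the function $\Phi_g(\alpha,\beta)=\alpha(g)+\beta(1-g)$ is continuous and affine on $\cD$. Fix $(\alpha,\beta)\in\cD$. By regularity, there are closed sets $F'\subseteq\Delta^c$ and $G'\subseteq\Delta$ with $\alpha(\bX\setminus F')+\beta(\bX\setminus G')<\epsilon/3$. Taking $g$ equal to $0$ on $F'$ and to $1$ on $G'$, we get $\Phi_g(\alpha,\beta)<\epsilon/3$. The open sets $\{\Phi_g<\epsilon/3\}$ therefore cover $\cD$, and finitely many of them, given by $g_1,\ldots,g_q$, suffice.

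The image of $\cD$ under $(\Phi_{g_1},\ldots,\Phi_{g_q})$ is then a compact convex subset of $\RR^q$ disjoint from $[\epsilon/3,\infty)^q$. By strict separation, there is $p\in\RR^q$ with
\[
\max_{\cD}\sum_{i=1}^qp_i\Phi_{g_i}<\inf\{p\cdot y:y\in[\epsilon/3,\infty)^q\}.
\]
This forces $p\ge0$ and $p\ne0$, so we may assume that $\sum_ip_i=1$. The function $g=\sum_ip_ig_i$ then satisfies $\Phi_g<\epsilon/3$ on the whole of $\cD$. Put $F=\{g\le1/3\}$ and $G=\{g\ge2/3\}$. The result follows from $\ind_{F^c}\le3g$ and $\ind_{G^c}\le3(1-g)$.
\end{proof}

\begin{proposition}\label{prop-qi}
Suppose that $\cS$ is $w$-compact. Then $\Delta$ is quasi-isolated if and only if $\PP_\pi\mapsto(m_t^\pi)^{\bX}$ is continuous on $\cS$ for every $t\in\NN$.
\end{proposition}
\begin{proof}
Necessity follows from Lemma \ref{lem-limits}(a). For sufficiency, fix $\epsilon>0$ and an integer $k\ge1$ with $\mathbf{c}/k\le\epsilon/2$, where $\mathbf{c}$ is as in Lemma \ref{lem-flow}. Define
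\[
\alpha_\pi=\sum_{t\le k}\PP_\pi\{X_t\in\cdot\cap\Delta^c\}=\sum_{t\le k}(m_t^\pi)^{\bX}
\quad\text{and}\quad
\beta_\pi=\sum_{t\le k}\PP_\pi\{X_t\in\cdot\cap\Delta\}.
\]
Both $\alpha_\pi$ and $\alpha_\pi+\beta_\pi$ are continuous affine functions of $\PP_\pi$. The pairs $(\alpha_\pi,\beta_\pi)$ thus form a compact convex set. Let $F$ and $G$ be given by Lemma \ref{lem-sep} for $\epsilon/2$. The complement of the event in \eqref{eq-qi} has probability at most $\PP_\pi\{T>k\}+\alpha_\pi(F^c)+\beta_\pi(G^c)\le\epsilon$.
\end{proof}

The next lemma needs no continuity assumption on the model.

\begin{lemma}\label{lem-cua}
If $\cO$ is $w$-compact and $\fM$ is uniformly absorbing, then $\fP$ and the maps $\PP_\pi\mapsto m_t^\pi$, for $t\in\NN$, are continuous on $\cS$.
\end{lemma}
\begin{proof}
Let $\PP_{\pi_n}\wto\PP_\pi$. By Lemma \ref{lem-weak}(b) and a diagonal argument, every subsequence has a further subsequence along which
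\[
\mu_{\pi_n}\wto\mu\in\cO\qquad\text{and}\qquad m_t^{\pi_n}\wto m_t\quad\text{for all }t\in\NN .
\]
It is enough to prove that $\mu=\mu_\pi$ and $m_t=m_t^\pi$. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq-tail} gives $\mu=\sum_tm_t$. Since $\mu\in\cO$, no $m_t$ charges $\Delta\times\bA$.

On the other hand, $m_t^{\pi_n}\le\PP_{\pi_n}\{(X_t,A_t)\in\cdot\}$, so $m_t\le\PP_\pi\{(X_t,A_t)\in\cdot\}$ by Lemma \ref{lem-weak}(c). Restricting this inequality to $\Delta^c\times\bA$, we find $m_t\le m_t^\pi$. Thus $\mu\le\mu_\pi$, and Lemma \ref{lem-inv}(c) gives $\mu=\mu_\pi$. As these measures are finite, each inequality $m_t\le m_t^\pi$ is an equality.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{th-two}
Suppose that $\fM$ is absorbing to $\Delta$ and that $\cS$ is $w$-compact. Any two of the following properties imply the third one and the continuity of $\fP$:
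\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cO$ is $w$-compact;
\item $\fM$ is uniformly absorbing;
\item $\Delta$ is quasi-isolated.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Assume (a) and (b).} The conclusion follows from Lemma \ref{lem-cua} and Proposition \ref{prop-qi}.

\emph{Assume (b) and (c).} For $f\in\Cb(\bX\times\bA)$, Lemma \ref{lem-limits}(a) and \eqref{eq-tail} show that $\PP_\pi\mapsto\mu_\pi(f)$ is a uniform limit of continuous functions. So $\fP$ is continuous and $\cO=\fP(\cS)$ is compact.

\emph{Assume (a) and (c).} Let $\PP_{\pi_n}\wto\PP_\pi$, and let $\mu\in\cO$ be the limit of a subsequence of $\{\mu_{\pi_n}\}$. Lemmas \ref{lem-limits}(a) and \ref{lem-weak}(c) give $\mu\ge\sum_{t\le k}m_t^\pi$ for every $k$. Hence $\mu\ge\mu_\pi$, and $\mu=\mu_\pi$ by Lemma \ref{lem-inv}(c). Since $\cO$ is compact, $\fP$ is continuous. The functions
\[
\PP_\pi\mapsto\sum_{t>k}\PP_\pi\{T>t\}=\mu_\pi(1)-\sum_{t\le k}m_t^\pi(1)
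\]
are therefore continuous on the compact set $\cS$, and they decrease to $0$ as $k\to\infty$. Dini's theorem gives (b).
\end{proof}

\begin{remark}\label{rem-S}
Under (S), the set $\Delta$ is always quasi-isolated, by Lemma \ref{lem-schal} and Proposition \ref{prop-qi}. Theorem \ref{th-two} thus contains \cite[Theorem 4.2]{DP-note}, and it explains why no boundary hypothesis appears in that result.
\end{remark}

\section{Weakly continuous absorbing control models}\label{sec-weak}

When the kernel is weakly continuous, property (a) of Theorem \ref{th-two} implies the other two by itself. We prove this first with no topological assumption on the action sets.

\subsection{Weak continuity of the transition kernel}

The first step is to show that occupation mass which escapes to late times has an invariant measure as its limit. We allow an arbitrary family of policies, with Corollary \ref{cor-marginal} in view.

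\begin{proposition}\label{prop-ua}
Suppose that $(\mathrm{W}_2)$ holds, and let $\Lambda\subseteq\bPi$ be nonempty. Assume that every sequence in $\{\mu_\pi:\pi\in\Lambda\}$ has a subsequence converging to a measure $\mu$ such that $\mu(\bK^c)=0$ and $\mu^{\bX}$ vanishes on all negligible sets. Then
\begin{equation}\label{eq-lambda-ua}
\lim_{k\to\infty}\sup_{\pi\in\Lambda}\sum_{t>k}\PP_\pi\{T>t\}=0 .
\end{equation}
\end{proposition}
\begin{proof}
The supremum is nonincreasing in $k$. If \eqref{eq-lambda-ua} fails, there are thus $\delta>0$ and policies $\pi_n\in\Lambda$ such that
\[
\nu_n=\sum_{t\ge n}m_t^{\pi_n}
\]
has mass at least $\delta$ for every $n\ge1$. We have $\nu_n\le\mu_{\pi_n}$. By Lemma \ref{lem-weak}(b)--(c), along a subsequence, $\mu_{\pi_n}\wto\mu$ with $\mu$ as in the statement and $\nu_n\wto\nu\le\mu$. In particular, $\nu$ has mass at least $\delta$, it is concentrated on $\bK$, and $\nu^{\bX}$ vanishes on negligible sets.

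From \eqref{eq-lambda} we obtain
\[
\nu_nQ-\nu_n^{\bX}=\PP_{\pi_n}\{X_T\in\cdot\,,\,T>n\}-\PP_{\pi_n}\{X_n\in\cdot\,,\,T>n\}.
\]
Each measure on the right has mass $\PP_{\pi_n}\{T>n\}\le\mathbf{c}/n$. Passing to the limit by means of \eqref{eq-feller}, we get $\nu Q=\nu^{\bX}$. This step uses $Q$ rather than the killed kernel $Q\alive$, so the boundary of $\Delta$ plays no role in it.

Since $\Delta$ is negligible, $\nu^{\bX}(\Delta)=0$, and hence $\nu^{\bX}=\nu Q\alive$. So $\nu$ is invariant. By Lemma \ref{lem-inv}(a), $\nu^{\bX}$ is concentrated on a negligible set. Therefore $\nu=0$, a contradiction.
\end{proof}

\begin{theorem}\label{th-feller}
Suppose that $\fM$ is absorbing to $\Delta$ and satisfies $(\mathrm{W}_2)$. Then $\cO$ is $w$-compact if and only if the three conditions below hold:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\fM$ is uniformly absorbing;
\item $\Delta$ is quasi-isolated;
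\item for each $t\in\NN$, the set $\{m_t^\pi:\pi\in\bPi\}$ is relatively $w$-compact in $\Mp(\bK)$.
\end{enumerate}
In that case, $\fP$ is continuous.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $\cO$ be $w$-compact. Proposition \ref{prop-ua} with $\Lambda=\bPi$ gives (a), and then $\fP$ is continuous by Lemma \ref{lem-cua}. By Lemma \ref{lem-weak}(d), $\cO$ is also compact in $\Mp(\bK)$, so (c) follows from Lemma \ref{lem-weak}(b).

To prove (b), consider $\cD=\{(\mu_\pi^{\bX},\rho_\pi):\pi\in\bPi\}$. By \eqref{eq-balance}, this is the image of $\cO$ under the affine map
\[
\mu\mapsto(\mu^{\bX},\ \eta+\mu Q-\mu^{\bX}),
\]
which is continuous on $\cO$ by \eqref{eq-feller}. Hence $\cD$ is compact and convex. Given $\epsilon>0$, Lemma \ref{lem-sep} provides disjoint closed sets $F$ and $G$ such that, for every $\pi$,
\[
\PP_\pi\{X_t\notin F\text{ for some }t<T\}+\PP_\pi\{X_T\notin G\}\le\mu_\pi^{\bX}(F^c)+\rho_\pi(G^c)\le\epsilon .
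\]

\emph{Sufficiency.} Let $\{\pi_n\}$ be a sequence of policies. By (c) and a diagonal argument, we may assume that $m_t^{\pi_n}\wto m_t$, with $m_t(\bK^c)=0$, for every $t$. We show by induction that $\{m_t\}$ satisfies \eqref{eq-flow}. Clearly $m_0^{\bX}=\eta\alive$. Suppose that $m_0,\ldots,m_t$ satisfy \eqref{eq-flow}. By Lemma \ref{lem-flow}, there is a policy $\gamma$ with $m_t^\gamma=m_t$. Then \eqref{eq-feller} gives
\[
\lambda_{t+1}^{\pi_n}=m_t^{\pi_n}Q\wto m_tQ=\lambda_{t+1}^\gamma ,
\]
and Lemma \ref{lem-limits}(b) yields $m_{t+1}^{\bX}=(m_{t+1}^\gamma)^{\bX}=m_tQ\alive$. This completes the induction.

By Lemma \ref{lem-flow} again, a single policy $\pi$ satisfies $m_t^\pi=m_t$ for all $t$. Finally, (a) and \eqref{eq-tail} imply $\mu_{\pi_n}\wto\mu_\pi$.
\end{proof}

If $\bK$ is a Polish space, conditions (b) and (c) merge into one condition on the trajectories.

\begin{corollary}
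Suppose that $\fM$ is absorbing to $\Delta$, that $(\mathrm{W}_2)$ holds, and that $\bK$ is Polish in the relative topology. Then $\cO$ is $w$-compact if and only if $\fM$ is uniformly absorbing and, for every $\epsilon>0$, there are a compact set $C\subseteq\bK$ and a closed set $G\subseteq\bX$ with $C\cap(G\times\bA)=\emptyset$ such that
\[
\PP_\pi\{(X_t,A_t)\in C\text{ for all }t<T,\text{ and }X_T\in G\}\ge1-\epsilon\qquad\text{for every }\pi\in\bPi .
\]
\end{corollary}
\begin{proof}
If $\cO$ is compact, Prokhorov's theorem gives a compact set $C'\subseteq\bK$ with $\mu(\bK\setminus C')\le\epsilon/2$ for all $\mu\in\cO$. By Theorem \ref{th-feller}, the model is uniformly absorbing and there are sets $F,G$ as in Definition \ref{def-qi} for $\epsilon/2$. Take $C=C'\cap(F\times\bA)$. Conversely, the stated condition gives (b) of Theorem \ref{th-feller}, with $F$ the projection of $C$ on $\bX$. It also makes each family $\{m_t^\pi\}_{\pi\in\bPi}$ tight on $\bK$, which gives (c).
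\end{proof}

\subsection{The equivalence under the Conditions (W)}

We arrive at the main result of the paper.

\begin{theorem}\label{th-main}
Suppose that $\fM$ is absorbing to a Borel set $\Delta$ and satisfies the Conditions (W). The following statements are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cO$ is $w$-compact;
\item $\fP$ is continuous;
\item $\fM$ is uniformly absorbing and $\Delta$ is quasi-isolated.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\cS$ is compact by Lemma \ref{lem-schal}, so (b) implies (a). Theorem \ref{th-feller} shows that (a) implies (c), and Theorem \ref{th-two} shows that (c) implies (b).
\end{proof}

\subsection{Discussion}

Theorem \ref{th-main} gives the conclusion of \cite[Theorem 3.6]{DP-note} without its hypothesis on $\partial\Delta\setminus\Delta$. We now derive some more concrete criteria.

\medskip\noindent\textit{Continuity of the killed kernel.}
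Condition (SCB) requires $Q(B|\cdot)$ to be continuous on $\bK$ for every Borel set $B\subseteq\partial\Delta$. By \cite[Lemma 3.2(ii)]{DP-note}, (W) and (SCB) together imply that
\begin{equation}\label{eq-killed}
Q(f\ind_{\Delta^c})\text{ is continuous on }\bK\text{ for every }f\in\Cb(\bX).
\end{equation}
The next corollary therefore contains Theorems 3.3 and 3.8 and Corollary 3.7 of \cite{DP-note}, and it supplies the implications missing from those two theorems.

\begin{corollary}
Suppose that $\fM$ is absorbing to $\Delta$ and satisfies (W) and \eqref{eq-killed}. Then $\Delta$ is quasi-isolated, and
\[
\cO\text{ is $w$-compact}\ \Longleftrightarrow\ \fP\text{ is continuous}\ \Longleftrightarrow\ \fM\text{ is uniformly absorbing}.
\]
\end{corollary}
\begin{proof}
The measure $(m_0^\pi)^{\bX}$ does not depend on $\pi$. For $f\in\Cb(\bX)$ we have
\[
(m_{t+1}^\pi)^{\bX}(f)=\EE_\pi[Q(f\ind_{\Delta^c})(X_t,A_t)],
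\]
which is continuous in $\PP_\pi$ by \eqref{eq-killed} and Lemma \ref{lem-weak}(d). Apply Proposition \ref{prop-qi} and Theorem \ref{th-main}.
\end{proof}

\noindent\textit{Closed absorbing sets.}
In this case, quasi-isolation says that thin layers around $\Delta$ are uniformly unlikely.

\begin{corollary}
Suppose that $\fM$ is absorbing to a closed set $\Delta$ and satisfies (W). Let $d$ be a metric compatible with the topology of $\bX$. Then $\cO$ is $w$-compact if and only if $\fM$ is uniformly absorbing and
\begin{equation}\label{eq-layer}
\lim_{r\downarrow0}\ \sup_{\pi\in\bPi}\PP_\pi\{0<d(X_t,\Delta)<r\}=0\qquad\text{for every }t\in\NN .
\end{equation}
\end{corollary}
\begin{proof}
By Theorem \ref{th-main}, it suffices to show that \eqref{eq-layer} is equivalent to quasi-isolation. For $F=\{d(\cdot,\Delta)\ge r\}$ and $G=\Delta$, the complement of the event in \eqref{eq-qi} has probability at most
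\[
\mathbf{c}/k+\sum_{t<k}\PP_\pi\{0<d(X_t,\Delta)<r\}
\]
for any $k\ge1$. Under \eqref{eq-layer}, this is uniformly small if we first take $k$ large and then $r$ small.

Conversely, let $\Delta$ be quasi-isolated and put $f_r=\min\{1,(2-d(\cdot,\Delta)/r)^+\}$. The functions $\PP_\pi\mapsto(m_t^\pi)^{\bX}(f_r)$ dominate the probabilities in \eqref{eq-layer}. They are continuous on $\cS$ by Lemma \ref{lem-limits}(a), and they decrease to $0$ as $r\downarrow0$. Dini's theorem concludes the proof.
\end{proof}

\noindent\textit{State marginals.}
Zhang and Zheng asked whether $w$-compactness of $\{\mu_\pi^{\bX}:\pi\in\Lambda\}$ is enough for \eqref{eq-lambda-ua}, and showed that it is not under (S); see \cite[Example 3.2]{ZZ}. Under (W) the answer is positive.

\begin{corollary}\label{cor-marginal}
Suppose that $\fM$ is absorbing to $\Delta$ and satisfies (W). If $\Lambda\subseteq\bPi$ is nonempty and $\{\mu_\pi^{\bX}:\pi\in\Lambda\}$ is $w$-compact, then \eqref{eq-lambda-ua} holds.
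\end{corollary}
\begin{proof}
Let $f_n\in\Cb(\bX\times\bA)$ decrease to $0$, and put $h_n(x)=\max_{a\in\bA(x)}f_n(x,a)$. By $(\mathrm{W}_1)$ and Berge's theorem, $h_n$ is upper semicontinuous, and $h_n\downarrow0$ by Dini's theorem on $\bA(x)$. The maps $\theta\mapsto\theta(h_n)$ are thus upper semicontinuous on $\Mp(\bX)$ and decrease to $0$, so they converge uniformly on compact sets. Hence
\[
\sup_{\pi\in\Lambda}\mu_\pi(f_n)\le\sup_{\pi\in\Lambda}\mu_\pi^{\bX}(h_n)\longrightarrow0 ,
\]
and $\{\mu_\pi:\pi\in\Lambda\}$ is relatively compact by Lemma \ref{lem-weak}(a). Its limit points are concentrated on $\bK$, which is closed by $(\mathrm{W}_1)$, and their state marginals belong to $\{\mu_\pi^{\bX}:\pi\in\Lambda\}$. So Proposition \ref{prop-ua} applies.
\end{proof}

\noindent\textit{Examples.}
The two requirements in Theorem \ref{th-main}(c) are independent. In \cite[Example 2]{PZ}, (W) holds and $\Delta$ is isolated, but the model is not uniformly absorbing. The opposite situation occurs in \cite[Example 3.13]{DP-note} and for the set $\Delta_2$ below. The set $\Delta_1$ below shows that $\cO$ can be compact when all the boundary hypotheses of \cite{DP-note} fail.

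\begin{example}\label{ex-twin}
Let $\bX=[0,1]^2\times\{0,1,2\}$ and $\bA(x)=\bA=[0,1]$. Under the action $a$, the state $(u,v,i)$ moves to $(u,a,\min\{i+1,2\})$. The initial state is $(U,0,0)$, with $U$ uniform on $[0,1]$. The Conditions (W) hold, while (S) does not. Fix a Borel set $B\subseteq[0,1]$ such that both $B$ and its complement have positive Lebesgue measure in every nondegenerate subinterval, and put
\[
\Delta_1=\{i=2\}\cup\{i=1,\ u\in B\},\qquad
\Delta_2=\{i=2\}\cup\{i=1,\ v\in B\}.
\]
For both sets, $T\le2$ and the boundary is the whole level $\{i=1\}$.

Take $\Delta=\Delta_1$. Every policy visits both $\partial\Delta\cap\Delta$ and $\partial\Delta\setminus\Delta$ with positive probability. Moreover, $Q(\partial\Delta\cap\Delta|(u,v,0),a)=\ind_B(u)$ is nowhere continuous, so (SCB) and \eqref{eq-killed} fail. Choose compact sets $C_0\subseteq[0,1]\setminus B$ and $C_1\subseteq B$ of total measure at least $1-\epsilon$. Then \eqref{eq-qi} holds with
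\[
F=\{i=0\}\cup\{i=1,\ u\in C_0\},\qquad G=\{i=2\}\cup\{i=1,\ u\in C_1\}.
\]
By Theorem \ref{th-main}, $\cO$ is $w$-compact and $\fP$ is continuous.

Now take $\Delta=\Delta_2$. The strategic measure $\PP_a$ of the policy that always uses $a$ is continuous in $a$, whereas $\PP_a\{T>1\}=1-\ind_B(a)$ is not. By Lemma \ref{lem-limits}(a), $\Delta_2$ is not quasi-isolated, and so $\cO$ is not $w$-compact. Exchanging $u$ and $v$ is a homeomorphism of $\bX$ that maps $\Delta_1$ onto $\Delta_2$. No purely topological property of $(\bX,\Delta)$ can therefore replace quasi-isolation in Theorem \ref{th-main}.
\end{example}

Our last example shows that the Conditions (W) in Theorem \ref{th-main} cannot be replaced by compactness of $\cS$, even if they fail at only one state-action pair.

\begin{example}
Let $\bX=\{-2,0,2\}\cup\{\pm1/n:n\ge1\}$ and $\bA=\{0\}\cup\{1/n:n\ge1\}$, with the topology of $\RR$. Let $\Delta=\{x\in\bX:x<0\}$ and $\eta=\delta_2$. Put $\bA(2)=\bA$ and $\bA(x)=\{0\}$ for $x\neq2$. The transitions are
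\[
Q(\cdot|2,a)=a\delta_a+(1-a)\delta_{-a},\qquad
Q(\cdot|x,0)=\begin{cases}(1-x)\delta_x+x\delta_{-2}&\text{if }0<x\le1,\\ \delta_{-2}&\text{if }x\le0.\end{cases}
\]
Condition $(\mathrm{W}_1)$ holds, and $Q$ is weakly continuous at every point of $\bK$ except $(0,0)$.

Let $\PP_a$ and $\mu_a$ be the strategic and occupation measures when the first action is $a$. For $a>0$, the state $a$ is reached with probability $a$ and is then occupied for a mean time $1/a$. For $a=0$, the state $0$ is visited exactly once. Thus $\mu_a=\delta_{(2,a)}+\delta_{(a,0)}$ for all $a\in\bA$. Under $\PP_a$, the sequence of states is $(2,-a,-2,-2,\ldots)$ with probability $1-a$, so $a\mapsto\PP_a$ is continuous as well. The strategic and occupation measures of a general policy are the mixtures of $\PP_a$ and $\mu_a$ with respect to the law of $A_0$. Hence the model is absorbing, $\cS$ and $\cO$ are $w$-compact, and $\fP$ is continuous.

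However, $\sum_{t>k}\PP_a\{T>t\}=(1-a)^k$ for $a>0$, so the model is not uniformly absorbing. By Theorem \ref{th-two}, $\Delta$ is not quasi-isolated either.
\end{example}

\section{General absorbing control models}\label{sec-general}

In this section we only assume that $\fM$ is absorbing to $\Delta$. A policy is \emph{optimal} for the cost function $c\in\Cb(\bX\times\bA)$ if it minimizes
\[
\EE_\pi\Big[\sum_{t<T}c(X_t,A_t)\Big]=\mu_\pi(c)
\]
over $\pi\in\bPi$. Costs may take both signs. Compactness of $\cO$ yields an optimal policy for every such $c$, and we are going to prove the converse. The analogous statement is false for general convex sets of measures: every continuous function on $[0,1]$ has a minimal integral among the finitely supported probability measures, and these do not form a closed set.

We need Simons' inequality \cite[Lemma 2]{Simons} in the following form.

\begin{lemma}\label{lem-simons}
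Let $\{u_n\}$ be a uniformly bounded sequence of real functions on a nonempty set $E$. Suppose that $\sum_np_nu_n$ attains its supremum on $E$ whenever $p_n\ge0$ and $\sum_np_n=1$. Then
\[
\inf\Big\{\sup_Eu:\ u\text{ is a finite convex combination of the }u_n\Big\}\le\sup_E\ \limsup_{n\to\infty}u_n .
\]
\end{lemma}

\begin{theorem}\label{th-james}
Suppose that $\fM$ is absorbing to $\Delta$. Then $\cO$ is $w$-compact if and only if every $c\in\Cb(\bX\times\bA)$ admits an optimal policy.
\end{theorem}
\begin{proof}
Only the ``if'' part requires a proof. For a bounded measurable $f:\bX\times\bA\to\RR$, put $s(f)=\sup_{\mu\in\cO}\mu(f)$, which is finite by Lemma \ref{lem-flow}. The hypothesis, applied to $c=-f$, says that this supremum is attained when $f$ is continuous.

\emph{Step 1: relative compactness.} Let $\{f_n\}$ be a uniformly bounded sequence in $\Cb(\bX\times\bA)$ decreasing pointwise to a function $f$. We claim that
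\begin{equation}\label{eq-above}
\lim_{n\to\infty}s(f_n)\le s(f).
\end{equation}
Consider the uniformly bounded functions $u_n(\mu)=\mu(f_n)$ on $E=\cO$. Every countable convex combination of the $f_n$ is bounded and continuous, so Lemma \ref{lem-simons} applies. A convex combination of $u_1,\ldots,u_N$ dominates $u_N$, and so its supremum is at least $s(f_N)\ge\lim_ns(f_n)$. Since $u_n(\mu)\to\mu(f)$ for each $\mu$, we obtain \eqref{eq-above}. The case $f=0$ and Lemma \ref{lem-weak}(a) show that $\cO$ is relatively $w$-compact.

\emph{Step 2: a bound on the closure.} Let $\hat\mu$ belong to the closure of $\cO$. We show that
\begin{equation}\label{eq-borel}
\hat\mu(f)\le s(f)\qquad\text{for every bounded measurable }f .
\end{equation}
This is clear for continuous $f$. A bounded upper semicontinuous $f$ is the decreasing limit of a uniformly bounded sequence of continuous functions $f_n$, and then $\hat\mu(f)=\lim_n\hat\mu(f_n)\le s(f)$ by \eqref{eq-above}. Now let $f$ be bounded and measurable, and let $\epsilon>0$. By Lusin's theorem, there is a closed set $C$ with $\hat\mu(C^c)\le\epsilon$ such that the restriction of $f$ to $C$ is continuous. The function $h=f\ind_C-\|f\|\ind_{C^c}$ is upper semicontinuous and $h\le f$. Therefore
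\[
\hat\mu(f)\le\hat\mu(h)+2\epsilon\|f\|\le s(h)+2\epsilon\|f\|\le s(f)+2\epsilon\|f\| ,
\]
which proves \eqref{eq-borel}.

\emph{Step 3: closedness.} Applying \eqref{eq-borel} to indicator functions, we find that $\hat\mu(\bK^c)=0$ and that $\hat\mu^{\bX}$ vanishes on every negligible set. For a Borel set $B\subseteq\bX$, let
\[
f_B(x,a)=\ind_B(x)-Q(B\cap\Delta^c|x,a)\quad\text{on }\bK,\qquad f_B=0\quad\text{on }\bK^c .
\]
By \eqref{eq-char}, $\mu(f_B)=\eta(B\cap\Delta^c)$ for all $\mu\in\cO$. Applying \eqref{eq-borel} to $f_B$ and to $-f_B$ gives the same equality for $\hat\mu$. So $\hat\mu$ solves the characteristic equations, and Lemma \ref{lem-inv}(b) shows that $\hat\mu\in\cO$. Being closed and relatively compact, $\cO$ is compact.
\end{proof}

Combining this result with Theorem \ref{th-main} and Remark \ref{rem-S}, we obtain exact solvability criteria in the two classical frameworks.

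\begin{corollary}\label{cor-solvable}
Suppose that $\fM$ is absorbing to $\Delta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Under (W), every bounded continuous cost function admits an optimal policy if and only if $\fM$ is uniformly absorbing and $\Delta$ is quasi-isolated.
\item Under (S), every bounded continuous cost function admits an optimal policy if and only if $\fM$ is uniformly absorbing.
\end{enumerate}
\end{corollary}

Piunovskiy and Zhang exhibited one absorbing, but not uniformly absorbing, model in which a bounded continuous cost has no optimal policy \cite[Proposition 5]{PZ}. Corollary \ref{cor-solvable} shows that, under (W) or (S), this happens in every such model.

\end{document}
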